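# Optimal Inapproximability Results for Short Cutting-Plane Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the standard zero-one programs for Max-3SAT, Max-3LIN and maximum coverage. Their linear relaxations approximate the optimum within the ratios $7/8$, $1/2$ and $1-1/e$. We show that, in the worst case, improving any of these ratios by a constant $\varepsilon$ requires cutting-plane proofs of length $2^{n^\kappa}$, where $\kappa>0$ depends on $\varepsilon$. The proofs may use arbitrary coefficients, Gomory–Chvátal cuts, split cuts and branching on variables. All three bounds follow from one lower bound for projection games. We also obtain graphs for which such proofs, starting from all clique inequalities, need length $2^{n^\kappa}$ to approximate the independence number within $n^{1/3-\varepsilon}$. This answers a question of Jukna and Schnitger, who asked for a super-polynomial bound for the exact problem.

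*Key words:* Cutting planes, inapproximability, projection games, interpolation, monotone real circuits

## 1. Introduction

For several optimization problems the best approximation ratio achievable in polynomial time is known, provided that $P\ne NP$. It is $7/8$ for Max-3SAT and $1/2$ for Max-3LIN [21], and $1-1/e$ for maximum coverage [12]. In each case the linear relaxation already achieves it. One would like to know, without any complexity assumption, that adding cutting planes to the relaxation does not help.

Jukna and Schnitger [23] proved an unconditional inapproximability result for cutting planes, building on work of Pudlák [28] and Dash [7, 8]. In their program the graph is itself described by variables, and the optimum is known in advance. They asked for lower bounds for natural problems, in particular for maximum independent set with the clique inequalities as the initial system.

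Tight approximation gaps are known to survive many *rounds* of Gomory–Chvátal cuts [4, 31], but a proof with many rounds can still be short. The size lower bounds for linear and semidefinite relaxations [24, 25] concern feasible regions that do not depend on the instance, whereas cuts do depend on it. There are length lower bounds for lifted formulas [17, 30] and for random CNFs of logarithmic width [15, 22], but they do not give a constant gap. For the clique problem, recent bounds treat the binary encoding [9] and tree-like proofs [10].

**Note.** A *cutting-plane proof* (CP proof) from a system of linear inequalities in zero-one variables is a sequence of linear inequalities with real coefficients. Each of them either belongs to the system or holds for all zero-one vectors satisfying some at most two earlier ones. The *length* is the number of inequalities. The proof is a *refutation* if it ends with $0\le b$ for some $b<0$.

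This is the semantic system of [14]. Up to a factor $O(n)$ in length, where $n$ is the number of variables, it contains the proofs considered in [23]. Indeed, by Farkas' lemma, a split cut is implied on integer points by two nonnegative combinations of at most $n+1$ earlier inequalities each. Gomory–Chvátal cuts are special split cuts. To simulate branching on variables, add to the right-hand side of each inequality a large multiple of the Hamming distance to the subcube in which it was derived.

A proof that the objective is smaller than $B$ gives a refutation of the program augmented with "objective $\ge B$". We therefore state all lower bounds for refutations.

### 1.1. Our results

An instance of Max-3SAT or Max-3LIN is a list of $M$ constraints, with repetitions allowed. Each is a clause, respectively an equation modulo 2, on three distinct variables. The standard program maximizes $\sum_C s_C$ subject to
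$$s_C\le \sum_{j:\,\alpha_j=0}x_j+\sum_{j:\,\alpha_j=1}(1-x_j) \tag{1}$$
for every constraint $C$ and every assignment $\alpha$ to its variables that violates it.

An instance of maximum coverage is a family of subsets of an $M$-element set, together with a budget $K$. The standard program maximizes $\sum_C s_C$, where $C$ now ranges over the elements, subject to
$$s_C\le\sum_{A\ni C}x_A,\qquad \sum_A x_A\le K. \tag{2}$$

The *size* of a program is the number of its variables and inequalities. Let $\beta$ be $7/8$, $1/2$ and $1-1/e$ for the three problems, respectively.

**Theorem 1.** *For every $\varepsilon>0$ there is a $\kappa>0$ such that each of the three problems has instances, with programs of arbitrarily large size $n$, for which the following holds. The optimum is at most $(\beta+\varepsilon)M$, but every CP refutation of the program augmented with $\sum_C s_C\ge(1-\varepsilon)M$ has length at least $2^{n^\kappa}$.*

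The three constants are optimal, because the integer optimum is always at least $\beta$ times the optimum of the relaxation. For the first two problems a random assignment shows this; for coverage see [1].

**Theorem 2.** *For every $\varepsilon>0$ there are a $\kappa>0$ and graphs $G$ with an arbitrarily large number $n$ of vertices for which the following holds. Every CP refutation of the system*
$$\sum_{v\in K}x_v\le1\ \text{ for all cliques }K\text{ of }G,\qquad \sum_v x_v\ge n^{1/3-\varepsilon}\alpha(G)$$
*has length at least $2^{n^\kappa}$.*

In particular, deriving $\sum_v x_v\le\alpha(G)$ from the clique inequalities requires exponential length. This is the lower bound asked for in [23].

Theorem 1 comes from a more general result. A *projection game* is a left-regular bipartite multigraph with sides $U$ and $V$, a set of labels $\Sigma_w$ for each vertex $w$, and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=uv$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

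An *$\varepsilon$-encoding* of the game is a system of inequalities of the following form.

- The variables are divided into blocks $X_w$, one for each vertex. Each label $a\in\Sigma_w$ is represented by a zero-one assignment $x_w(a)$ to $X_w$.
- Each $u\in U$ has one more assignment $x_u(*)$, meaning that $u$ abstains. A variable $\omega_u\in X_u$ equals 1 in $x_u(*)$ and 0 in all the other $x_u(a)$.
- One inequality is $\sum_u\omega_u\le\varepsilon|U|$.
- Every other inequality is *local* to some edge $e=uv$. This means that it uses only $X_u\cup X_v$ and is satisfied by $(x_u(a),x_v(\pi_e(a)))$ and by $(x_u(*),x_v(b))$ for all labels $a,b$.

The number of variables and of local inequalities is unrestricted.

**Theorem 3.** *For every $\delta>0$ there are a $\kappa>0$ and an infinite family of projection games of value at most $\delta$ with the following properties. The maps $\pi_e$ are onto, and the label sets have bounded size, at least $1/\delta$. For every fixed $\varepsilon>0$, if the number $n$ of edges is large enough, no $\varepsilon$-encoding of the game has a CP refutation of length at most $2^{n^\kappa}$.*

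Thus a hardness reduction from projection games gives an unconditional lower bound for cutting planes whenever its completeness can be expressed by local inequalities.

## 2. Tools

Ordinary interpolation divides the variables between two parties. If each party can satisfy its own constraints, then half of the objective is attainable, which limits the gap. We interpolate among many parties that share a string, and we do so recursively. For this we need a circuit bound in which only a small part of the shared string is given up.

A *partial string* is an element $\rho\in\{0,1,*\}^m$. Write $\rho\preceq\sigma$ if $\sigma$ is obtained from $\rho$ by replacing some stars with bits. If $\sigma$ has no stars, it is a *completion* of $\rho$. A random string in $\{0,1\}^m$ is *$k$-wise uniform* if any $k$ of its bits are independent and uniform. Its *$\lambda$-erasure* is obtained by replacing each bit with a star independently with probability $\lambda$.

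A *monotone real circuit* of size $S$ is a sequence $F_1,\dots,F_S$ of real functions on partial strings, and its output is $F_S$. Each $F_t$ is either an *input*, which is a function nondecreasing with respect to $\preceq$, or a nondecreasing real function of two earlier members.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\in\{\frac12,\frac14,\dots\}$, $\ell\ge1$ and $k\ge(\ell/\lambda)^{C_0}$. Let $F$ be the output of a monotone real circuit of size $S$, each of whose inputs depends on at most $k/2$ coordinates. If $z\in\{0,1\}^m$ is uniform and $\rho$ is the $\lambda$-erasure of a $k$-wise uniform string, then for every $\theta$*
$$\Pr[F(z)\le\theta]\le\Pr[F(\rho)\le\theta]+Sm2^{-\ell}.$$

The proof is in the Appendix. Bounded independence was used for monotone lower bounds by Harnik and Raz [19]; see [5, 6] for later work with sunflowers. What matters here is that the gates are real and that $\lambda$ can be arbitrarily small.

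Let $X_0,\dots,X_q$ be disjoint sets of variables. Let $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_q$ be a system in which $\mathcal P_i$ uses only $X_0\cup X_i$. Write all inequalities in the form $a^Tx\le b$. Suppose that each $z\in\{0,1\}^m$ determines a zero-one assignment $x_0(z)$ to $X_0$. We obtain a system $\mathcal P_i|\rho$ in the variables $X_i$ by replacing the $X_0$-part of each inequality of $\mathcal P_i$ with its maximum over all $x_0(z)$, where $z$ completes $\rho$.

Call a system *$S$-hard* if it has no refutation of length at most $S$. A system with a zero-one solution is $S$-hard for every $S$.

**Lemma 5.** *Let $\lambda,\ell,k$ be as in Theorem 4, and let $S\le2^\ell/(3qm)$. Suppose that the $X_0$-part of each inequality of $\mathcal P$ depends on at most $k/2$ bits of $z$. Suppose also that for each $i$ there is a $k$-wise uniform string whose $\lambda$-erasure $\rho$ makes $\mathcal P_i|\rho$ $S$-hard with probability at least $1-1/(3q)$. Then $\mathcal P$ is $S$-hard.*

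*Proof.* We split each line among the parties, as in [28, 8, 14]. Suppose that $a_t^Tx\le b_t$, $t=1,\dots,S$, is a refutation, and let $a_{t,i}$ be the part of $a_t$ on $X_i$. We define functions $F_{t,i}(\rho)$ for $1\le i\le q$.

If line $t$ is taken from $\mathcal P_i$, put
$$F_{t,i}(\rho)=b_t-\max_{z\succeq\rho}a_{t,0}^Tx_0(z),$$
and put $F_{t,i'}=0$ for $i'\ne i$. If line $t$ follows from lines $s$ and $s'$, put
$$F_{t,i}(\rho)=\max\{a_{t,i}^Tx:\ x\in\{0,1\}^{X_i},\ a_{s,i}^Tx\le F_{s,i}(\rho),\ a_{s',i}^Tx\le F_{s',i}(\rho)\}.$$
Missing premises are omitted. The maximum of the empty set is a constant $-W$, where $W\ge\|a_t\|_1+|b_t|$ for all $t$.

For each $i$, these functions form a monotone real circuit. For each $\rho$, the inequalities $a_{t,i}^Tx\le F_{t,i}(\rho)$ form a CP proof from $\mathcal P_i|\rho$, and it is a refutation if $F_{S,i}(\rho)<0$. This has probability at most $1/(3q)$. By Theorem 4, a uniform $z$ has $F_{S,i}(z)<0$ with probability at most $2/(3q)$. So we can fix a $z$ with $F_{S,i}(z)\ge0$ for all $i$.

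We claim that, for every $t$,
$$a_{t,0}^Tx_0(z)+\sum_{i=1}^qF_{t,i}(z)\le b_t .$$
For initial lines this is an equality. For a derived line it follows from the choice of $W$ if one of the maxima is over the empty set. Otherwise, combine $x_0(z)$ with the $q$ maximizers. By induction the resulting vector satisfies the premises, and hence also line $t$. For $t=S$ the claim gives $0\le b_S$, a contradiction. ∎

Our $k$-wise uniform strings come from a standard expansion argument. Let $\mathbb F$ be a finite field and let $2\le s<D$. Let $\Lambda$ be a $(D-s)\times D$ matrix over $\mathbb F$ in which every nontrivial combination of rows has more than $s$ nonzero entries. Let $W$ be the disjoint union of sets $W_1,\dots,W_D$ of $p$ points each.

**Lemma 6.** *If $m\ge p$ and $2^{D+3}(m/p)(k/p)^{(s-1)/2}\le1$, then there are tuples $T_1,\dots,T_m\in W_1\times\dots\times W_D$ with the following property. For uniform $y\in\mathbb F^W$, any $k$ of the vectors $H_e(y)=\Lambda\, y|_{T_e}$ are independent and uniform.*

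*Proof.* Choose the tuples independently at random. Consider a nontrivial linear relation involving exactly $j\le k$ of the vectors $H_e$. Each of the $j$ tuples has more than $s$ points that also lie in another of them. So at least $j(s+1)/2$ of their $Dj$ entries repeat an earlier entry. The probability that some $j$ tuples have this property is at most
$$\binom mj2^{Dj}(j/p)^{j(s+1)/2}\le\Big(3\cdot2^D(m/p)(j/p)^{(s-1)/2}\Big)^j\le2^{-j}.$$
The sum of these bounds over $1\le j\le k$ is less than 1. ∎

We write $H(y)=(H_1(y),\dots,H_m(y))$.

We need two more known results. In the *equation–variable game* of a Max-3LIN instance, one player receives a random equation and the other a random variable of it. They win if the first gives a satisfying assignment to the equation and the second gives the same value to the variable. If no assignment satisfies more than $3/4$ of the equations, they win with probability at most $11/12$. The parallel repetition theorem then gives the following.

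**Theorem 7** (Raz [29]). *If no assignment satisfies more than $3/4$ of the equations, then $t$ independent copies of the equation–variable game, played in parallel, are all won with probability at most $2^{-ct}$. Here $c>0$ is an absolute constant.*

Given a projection game, introduce bits $A_w(f)$ for all vertices $w$ and all $f:\Sigma_w\to\mathbb F_2$. We require $A_w(f+1)=A_w(f)+1$, so there is one variable for each pair $\{f,f+1\}$. Choose an edge $e=uv$ and functions $f$ on $\Sigma_v$ and $g$ on $\Sigma_u$, all uniformly. Choose $\nu:\Sigma_u\to\mathbb F_2$ with independent values, each equal to 1 with probability $\varepsilon<1/2$. This gives the random equation
$$A_v(f)+A_u(g)+A_u(g+f\circ\pi_e+\nu)=0. \tag{3}$$

**Theorem 8** (Håstad [21]; see also [2, Chapter 22]). *If the game has value at most $\varepsilon^3$, then no assignment satisfies (3) with probability greater than $1/2+\varepsilon$.*

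## 3. Proof of Theorem 3

We may assume that $\delta<1$. Put $h=\lceil2/\delta^2\rceil$ and $q=\lceil8/\delta^4\rceil$. Choose $t$ with $2^t\ge1/\delta$ and $2^{-ct}<\delta^4/8$.

Apply Lemma 6 with $\mathbb F=\mathbb F_2$, $\Lambda=(1,1,1)$, $m=30p$ and $k=\Omega(p)$. We obtain triples $T_1,\dots,T_m$ such that $H(y)$ is $k$-wise uniform.

Choose $b_1,\dots,b_q\in\mathbb F_2^m$ so that, for $i\ne i'$, no $y$ satisfies more than $3/4$ of the equations $H(y)=b_i+b_{i'}$. Random vectors fail with probability at most $q^22^{3p}e^{-m/8}$, which tends to zero.

The game is arranged on a $q$-ary tree of depth $h$, whose nodes are the words over $[q]$ of length at most $h$.

- A *left vertex* is $(\tau,\bar e_1,\dots,\bar e_h)$, where $\tau\in[q]^h$ and each $\bar e_j\in[m]^t$ is a list of $t$ triples. A label gives three bits for each of the $ht$ triples. The vertex sits at the leaf $\tau$.
- A *right vertex of level $j$*, for $1\le j\le h$, is $(\tau,\bar w_1,\dots,\bar w_{j-1},\bar e_j)$, where $\tau\in[q]^{j-1}$, each $\bar w_i$ is a list of $t$ points, and $\bar e_j\in[m]^t$. A label gives one bit for each of the $jt$ entries. The vertex sits at the node $\tau$.
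- An *edge* is specified by a left vertex, a level $j$, and a choice of one point from each of the $ht$ triples. The chosen points form lists $\bar w_1,\dots,\bar w_h$, and the right end is $(\tau_1\cdots\tau_{j-1},\bar w_1,\dots,\bar w_{j-1},\bar e_j)$.

The projection along an edge copies the bits of the points in $\bar w_1,\dots,\bar w_{j-1}$. To each entry $e$ of $\bar e_j$ it assigns the sum of its three bits and $(b_{\tau_j})_e$. This map is onto. We discard isolated vertices. The number of edges is $n=hq^h(3m)^{ht}$.

**Claim 9.** *The game has value at most $\delta$.*

*Proof.* Suppose that some labeling does better. Choose $\tau$, all $\bar e_j$ and all $\bar w_j$ at random, and let $Y_j$ indicate that the resulting edge of level $j$ is satisfied. Since $\mathbb E(\frac1h\sum_jY_j)^2\ge\delta^2$, there are $j<j'$ with
$$\mathbb E\,Y_jY_{j'}\ge\delta^2-1/h\ge\delta^2/2.$$

Now draw $\tau_j$ twice independently, keeping everything else the same. By the Cauchy–Schwarz inequality, $Y_jY_{j'}=1$ holds for both draws with probability at least $\delta^4/4$. With probability at least $\delta^4/8$ the two draws are also different. Fix two different values $i,i'$, and all other choices except $(\bar e_j,\bar w_j)$, so that the success probability is still at least $\delta^4/8$.

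We obtain a strategy for $t$ copies of the equation–variable game of $H(y)=b_i+b_{i'}$. Given $\bar e_j$, the first player knows both left vertices, and answers with the sum of the $j$-th parts of their labels. Given $\bar w_j$, the second player knows both right vertices of level $j'$, and answers with the sum of the $j$-th parts of their labels.

The two edges of level $j$ have the same right end. If both are satisfied, the first answer therefore satisfies the equations. If both edges of level $j'$ are satisfied, the two answers agree. So the players win with probability at least $\delta^4/8$, contradicting Theorem 7. ∎

Now take an $\varepsilon$-encoding. Replace its inequality $\sum_u\omega_u\le\varepsilon|U|$ with the inequalities
$$\sum_{u\in U_\tau}\omega_u\le\varepsilon|U_\tau|\qquad(\tau\in[q]^h), \tag{4}$$
where $U_\tau$ is the set of vertices sitting at $\tau$. The old inequality is their sum, so it suffices to prove the lower bound for the new system. Fix a power of two $\lambda\le\min\{1/2,\varepsilon/(2ht)\}$, and put
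$$\ell=\lambda k^{1/C_0},\qquad S=\lfloor2^\ell/(3qm)\rfloor.$$

A *history* at a node $\tau$ of depth $j$ is a sequence $\xi=(y_1,\rho_1,\dots,y_j,\rho_j)$ in which each $\rho_i\preceq H(y_i)+b_{\tau_i}$ has at most $2\lambda m$ stars.

We define a system $\mathcal P(\tau,\xi)$ on the blocks of the vertices sitting at or below $\tau$. It contains (4) for the leaves at or below $\tau$, and all inequalities local to edges whose left ends sit at these leaves. If the right end $v$ of such an edge has level $i\le j$, we replace the $X_v$-part of the inequality with its maximum over the labels
$$\big(y_1(\bar w_1),\dots,y_{i-1}(\bar w_{i-1}),z(\bar e_i)\big), \tag{5}$$
where $z$ ranges over the completions of $\rho_i$.

**Claim 10.** *For large $p$, every system $\mathcal P(\tau,\xi)$ is $S$-hard.*

*Proof.* We use induction from the leaves. At a leaf the system has a solution. Let $u=(\tau,\bar e_1,\dots,\bar e_h)$ abstain if, for some $i$, the string $\rho_i$ has a star at an entry of $\bar e_i$. At most a fraction $2\lambda ht\le\varepsilon$ of the vertices abstain, so (4) holds. Give every other $u$ the label read from $y_1,\dots,y_h$. For an edge at such a vertex, the only label of the form (5) is the projection of the label of $u$. Hence all local inequalities hold.

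At a node of depth $j<h$, apply Lemma 5. Let $X_0$ consist of the blocks sitting at $\tau$, and let $X_i$ consist of those at or below the child $\tau i$. Define $x_0(z)$ by giving the vertices at $\tau$ the labels (5) for level $j+1$. The $X_0$-part of an inequality then depends on at most $t$ bits of $z$.

For the child $\tau i$, use the $k$-wise uniform string $H(y)+b_i$ with $y$ uniform. With probability $1-o(1)$, its $\lambda$-erasure $\rho$ has at most $2\lambda m$ stars. In that case $\mathcal P_i|\rho$ is exactly $\mathcal P(\tau i,(\xi,y,\rho))$, which is $S$-hard by induction. ∎

At the root, Claim 10 says that the whole system is $S$-hard. Since $k=\Omega(n^{1/ht})$, Theorem 3 follows for any $\kappa<1/(C_0ht)$. ∎

## 4. Proof of Theorem 1

It is enough to prove the theorem for small rational $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$. We apply known reductions to the games of Theorem 3. The size of each resulting program is polynomial in the number of edges. In each case we derive the augmented program from an encoding in polynomially many steps.

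**Max-3LIN.** Take $\delta=\varepsilon^3$. For each edge, list the equations (3) with multiplicities proportional to their probabilities, using the same constant total $M_0$ for every edge.

Delete the equations in which $f\circ\pi_e+\nu$ is constant, so that the remaining ones have three distinct variables. Since $\pi_e$ is onto, this deletes at most a fraction $2^{1-|\Sigma_v|}\le\varepsilon$ at each edge. By Theorem 8, the optimum is at most $(1/2+O(\varepsilon))M$.

Put the variables $A_w(f)$ into $X_w$. For $u\in U$, also put into $X_u$ the variable $\omega_u$ and the variables $s_C$ of all equations that come from edges at $u$. A label $a$ of $w$ is represented by $A_w(f)=f(a)$. In $x_u(a)$ we set $s_C=1$ exactly when the function $\nu$ of $C$ has $\nu(a)=0$. In $x_u(*)$ all $s_C$ are zero.

The inequalities (1) are then local. So is, for each edge $e=uv$, the inequality
$$\sum_{C\text{ from }e}s_C\ge(1-2\varepsilon)M_0(1-\omega_u). \tag{6}$$
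Together with $\sum_u\omega_u\le\varepsilon|U|$ they form an $\varepsilon$-encoding. Summing (6) and using left-regularity gives $\sum_Cs_C\ge(1-3\varepsilon)M$, so Theorem 3 applies.

**Max-3SAT.** Replace each equation with the four clauses that express it. An assignment that violates the equation violates exactly one of them, so the optimum is at most $(7/8+O(\varepsilon))M$. Use the same encoding, giving the four clause variables the value that $s_C$ had for the equation.

**Maximum coverage.** We use the partition systems of Feige [12]. Put $D=\lceil1/\varepsilon\rceil$ and choose $\delta$ with $5D^2\delta^{1/3}\le\varepsilon$.

A random element is generated as follows. Let $v$ be the right end of a random edge. Choose independent random edges $e_1,\dots,e_D$ at $v$, with left ends $u_1,\dots,u_D$, and a uniform function $f:\Sigma_v\to[D]$. For $u\in U$ and $a\in\Sigma_u$, the set $A_{u,a}$ contains this element if $u_i=u$ and $f(\pi_{e_i}(a))=i$ for some $i$. The budget is $K=\lfloor(1+\varepsilon)|U|\rfloor$. Rounding the probabilities and duplicating elements gives an unweighted instance of polynomial size, and changes all covered fractions by $O(\varepsilon)$.

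Take at most $K$ sets, and let $L_u$ be the set of labels $a$ for which $A_{u,a}$ is taken. Each $u_i$ is uniform, so $\mathbb E|L_{u_i}|\le1+\varepsilon$.

For $i\ne i'$ and any $R>0$, the sets $\pi_{e_i}(L_{u_i})$ and $\pi_{e_{i'}}(L_{u_{i'}})$ intersect with probability at most $4/R+R^2\delta$. The first term accounts for lists longer than $R$. For the second, label each $u$ randomly from $L_u$, and label each $v$ by projecting a random member of the list at a random incident edge. This labeling satisfies at most a fraction $\delta$ of the edges. With $R=\delta^{-1/3}$, we see that the $D$ projected lists are pairwise disjoint with probability at least $1-\varepsilon$.

When they are disjoint, the element is uncovered with probability at least $(1-1/D)^{\sum_i|L_{u_i}|}$ over the choice of $f$. By convexity, the covered fraction is at most
$$1-(1-1/D)^{(1+\varepsilon)D}+\varepsilon=1-1/e+O(\varepsilon).$$

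For the encoding, let $X_u$ consist of $\omega_u$ and the variables $x_{u,a}$ of the sets $A_{u,a}$. Let $X_v$ consist of new variables $\zeta_{v,b}$, $b\in\Sigma_v$. Labels are represented by unit vectors, and $x_u(*)$ is the all-ones vector. The inequalities
$$\sum_ax_{u,a}\le1+|\Sigma_u|\,\omega_u,\qquad\sum_b\zeta_{v,b}\ge1,\qquad\zeta_{v,b}\le\sum_{a:\,\pi_e(a)=b}x_{u,a}$$
are local. Allow a fraction $\varepsilon/\max_u|\Sigma_u|$ of abstentions.

The first group of inequalities then gives the budget constraint. For an element $C$, sum the third group over $b$, taking $e=e_{f(b)}$. Together with the second group this implies $\sum_{A\ni C}x_A\ge1$ on zero-one vectors. We have thus derived the augmented program (2) with all $s_C$ set to 1. Setting variables to constants preserves refutations, so Theorem 3 applies again. ∎

**Remark.** For proofs that use only Gomory–Chvátal and split cuts, the first two bounds also hold for stronger formulations. For each constraint one may introduce variables for arbitrary boolean functions of its three variables, with $s_C$ its truth value, and all inequalities valid among these variables.

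Indeed, such a variable is a function $\phi(a,b)$ of the two labels on an edge $e$. Fix a left label $a_0$, and let $x_u(*)$ agree with $x_u(a_0)$ outside $\omega_u$. Substitute for the variable the expression
$$\phi(a_0,b)+\phi(a,\pi_e(a))-\phi(a_0,\pi_e(a)),$$
whose three terms are new variables in $X_v$, $X_u$ and $X_u$. It equals $\phi(a,b)$ when $b=\pi_e(a)$, and $\phi(a_0,b)$ when $u$ abstains. So all the inequalities, and (6), become local. Inferences valid over the integers remain valid under this substitution.

## 5. Proof of Theorem 2

Fix a large constant $s$, and let $Q$ be a growing power of two. Put
$$D=s^2,\qquad q=2^t=Q^{D-s},\qquad p=Q^{2s+2},\qquad m=qp,\qquad k=Q.$$
Then $(m/p)(k/p)^{(s-1)/2}=Q^{-(s-1)/2}$, so Lemma 6 applies over $\mathbb F_Q$ with a Vandermonde matrix $\Lambda$. Identify $\Sigma=\mathbb F_Q^{D-s}$ with $\{0,1\}^t$, and choose $b_1,\dots,b_q\in\Sigma^m$ at random.

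We use a conflict graph in the style of [13]. The vertices of $G$ are the triples $(i,e,a)$ with $i\in[q]$, $e\in[m]$ and $a:T_e\to\mathbb F_Q$. The *color* of this vertex is $\Lambda a+(b_i)_e$. Two vertices are adjacent if they have the same $e$ and different colors, or if they have the same $i$ and their assignments disagree at a common point. There are $n=qmQ^D=Q^{3s^2+2}$ vertices.

An independent set contains at most one vertex for each pair $(i,e)$. Its assignments extend to vectors $y_1,\dots,y_q$, and its colors extend to a string $z\in\Sigma^m$. Its size is at most the number of pairs $(i,e)$ with $H_e(y_i)+(b_i)_e=z_e$.

For fixed $y_1,\dots,y_q,z$ this number is binomial with mean $m$, so it reaches $6tm$ with probability at most $2^{-6tm}$. There are at most $2^{3tm}$ choices of $y_1,\dots,y_q,z$. We can therefore fix the $b_i$ so that $\alpha(G)\le6tm$. For $s$ and $Q$ large enough, this gives
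$$n^{1/3-\varepsilon}\alpha(G)\le qm/4.$$

Let $X_i$ consist of the variables of the vertices with first coordinate $i$. Let $X_0$ consist of new variables $\zeta_{e,\sigma}$ for $e\in[m]$ and $\sigma\in\Sigma$. The system $\mathcal P_i$ contains the edge inequalities $x_u+x_v\le1$ inside $X_i$, together with
$$x_v\le\zeta_{e,\sigma},\qquad\zeta_{e,\sigma}+\zeta_{e,\sigma'}\le1\quad(\sigma\ne\sigma'),\qquad\sum_{x_v\in X_i}x_v\ge m/4.$$
The first inequality is included for each vertex $v=(i,e,a)$ of color $\sigma$.

Every edge inequality of $G$ follows from $\mathcal P=\bigcup_i\mathcal P_i$ in $O(1)$ steps. Every clique inequality follows in $O(n^2)$ steps: to add a vertex $v$ to a clique $K$, combine the inequality for $K$ with the sum of the edge inequalities between $v$ and $K$. The inequality $\sum_vx_v\ge qm/4$ follows by summation. So it suffices to show that $\mathcal P$ is hard.

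Let $x_0(z)$ set $\zeta_{e,\sigma}=1$ exactly when $z_e=\sigma$. The shared string has $tm$ bits, and each inequality depends on at most $t$ of them. Take a power of two $\lambda$ with $1/(4t)<\lambda\le1/(2t)$.

For party $i$, let $\rho$ be the $\lambda$-erasure of the $k$-wise uniform string $H(y)+b_i$. With probability at least $1-e^{-m/8}$, at least $m/4$ of its $m$ blocks contain no star. The vertices $(i,e,y|_{T_e})$ for these blocks then give a solution of $\mathcal P_i|\rho$. By Lemma 5 with $\ell=\lambda k^{1/C_0}=n^{\Omega(1)}$, the system $\mathcal P$ is $2^{n^{\Omega(1)}}$-hard. ∎

## 6. Conclusion

For Max-3SAT, Max-3LIN and maximum coverage, cutting-plane proofs of length $2^{n^{o(1)}}$ have the same worst-case approximation ratio as the linear relaxation. Theorem 3 also makes other reductions from projection games available for such bounds.

Our instances are specially structured and are obtained probabilistically, and the exponent $\kappa$ depends on $\varepsilon$. We have not treated branching on general disjunctions. The factor $n^{1/3-\varepsilon}$ in Theorem 2 falls short of the conditional factor $n^{1-\varepsilon}$ of [20]. We also leave open whether short cutting-plane proofs can improve the factor 2 for vertex cover or the factor $1/2$ for Max-Cut.

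## 7. Appendix: Proof of Theorem 4

As in [18, 17], we go through the gates and discard a small set of inputs at each. We then pass from independent to $k$-wise independent bits using low-degree polynomials, in the spirit of [3].

Logarithms are binary. Let $\nu$ be the uniform measure on $\{0,1\}^m$, and let $\mu_\lambda$ be the law of the $\lambda$-erasure of a uniform string. For $E\subseteq\{0,1\}^m$, let $h_E(\rho)$ be the fraction of the completions of $\rho$ that lie in $E$.

### 7.1. A removal lemma

Given a reference distribution, write $\mathsf D(X)$ for the relative entropy of the law of $X$ with respect to its reference law, and $\mathsf D(X\mid Y)$ for the conditional version.

**Lemma 11.** *Let $X$ be a random string of bits, and let $Y$ be obtained by applying a channel independently to each bit. The reference law of $Y$ is the image of that of $X$. Then $\mathsf D(Y)\le\theta\,\mathsf D(X)$ in each of the following cases.*

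*(a) The reference bits are independent and uniform. The channel shows a bit with probability $\theta$, and otherwise outputs a star.*

*(b) The reference bits are independent with mean $\lambda$. The channel changes a 1 to 0 with probability $1/2$, and $\theta=1/2-\lambda/8$.*

*Proof.* It suffices to treat one bit, because then the chain rule and convexity give
$$\mathsf D(Y)=\sum_i\mathsf D(Y_i\mid Y_{<i})\le\sum_i\mathsf D(Y_i\mid X_{<i})\le\theta\sum_i\mathsf D(X_i\mid X_{<i})=\theta\,\mathsf D(X).$$
For one bit, (a) is an equality. For (b), let $X$ have mean $a$. By Taylor's formula, up to the same constant factor, $\mathsf D(X)$ and $\mathsf D(Y)$ are
$$\int\frac{|a-s|}{s(1-s)}\,ds\qquad\text{and}\qquad\int\frac{|a-s|}{s(2-s)}\,ds,$$
taken over the interval between $a$ and $\lambda$. The ratio of the integrands is $(1-s)/(2-s)\le1/2-s/4$. The mean of $s$, weighted by the first integrand, is at least $\lambda/2$. This is clear for $a>\lambda$, and for $a<\lambda$ it holds because the weight is nondecreasing in $s$. ∎

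Let $Z\subseteq\{0,1\}^m$ and $f:Z\to\mathbb R$. Call a pair $(\rho,z)$ *rare* if $z\in Z$ completes $\rho$ and the set $E=\{z'\in Z:f(z')\le f(z)\}$ has $h_E(\rho)\le2^{-L}$. The next lemma is a quantitative, ordered relative of the edge removal theorem of Friedgut and Regev [16].

**Lemma 12.** *Let $0<\lambda\le1/2$. There are sets $A$ and $B$ such that every rare pair $(\rho,z)$ has $\rho\in A$ or $z\in B$, and*
$$\mu_\lambda(A)+\nu(B)\le(36m/\lambda)\,2^{-\lambda L/50}.$$

*Proof.* Let $\eta$ be the least possible value of $\mu_\lambda(A)+\nu(B)$, and assume $\eta>0$. By the max-flow min-cut theorem, there is a probability distribution on rare pairs whose marginals are at most $\mu_\lambda/\eta$ and $\nu/\eta$. We modify it until its relative entropy is small.

In the reference law, $z$ is uniform and $\rho$ is its $\lambda$-erasure. Given any pair $\rho\preceq z$, obtain $\sigma$ by filling each star of $\rho$ with its value in $z$, independently with probability $1/2$. In the reference law, $\rho$ and $z$ are independent given $\sigma$.

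Let $J$ be a distribution on rare pairs with marginals at most $K\mu_\lambda$ and $K\nu$, and with relative entropy $d$. Apply Lemma 11(a) given $\rho$, and Lemma 11(b) to the set of stars given $z$. This yields
$$\mathsf D(\rho,\sigma)\le\log K+d/2,\qquad\mathsf D(z,\sigma)\le\log K+(1/2-\lambda/8)d. \tag{7}$$

Put $R=\lceil16/\lambda\rceil+1$. For each $\sigma$, order the pairs by $f(z)$ and cut their conditional distribution into $R$ consecutive parts of equal mass, splitting atoms if necessary. Define $J'$ as follows. Draw $\sigma$ as before and a uniform $i\in[R-1]$. Then independently draw $z$ from part $i$ and $\rho$ from part $i+1$.

The new pair is rare. Indeed, $\rho\preceq\sigma\preceq z$, and $\rho$ belongs to a rare pair $(\rho,z')$ with $f(z)\le f(z')$. The marginals grow by a factor of at most $R/(R-1)\le1+\lambda/16$. Conditioning on the part adds at most $\log R$ to each of $\mathsf D(\rho\mid\sigma)$ and $\mathsf D(z\mid\sigma)$. Hence, by convexity and (7), the relative entropy $d'$ of $J'$ satisfies
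$$\begin{aligned}d'&\le\mathsf D(\sigma)+\tfrac R{R-1}\big(\mathsf D(\rho\mid\sigma)+\mathsf D(z\mid\sigma)+2\log R\big)\\&\le(1-\lambda/16)\,d+3\log(KR).\end{aligned}$$

Initially $K=1/\eta$ and $d\le m+\log(1/\eta)$. Repeat the step $\lceil(16/\lambda)\ln m\rceil$ times. Throughout we have $K\le2m/\eta$, and at the end
$$d\le(50/\lambda)\log(2mR/\eta).$$
But every distribution on rare pairs has $d\ge\mathsf D(z\mid\rho)\ge L$. Since $R\le18/\lambda$, the lemma follows. ∎

### 7.2. Approximation by polynomials

From now on $\lambda=2^{-a}$ and $\mu=\mu_\lambda$. Norms are taken with respect to $\mu$. A function of $\rho$ has *degree* at most $j$ if it is a sum of functions of at most $j$ coordinates each.

Fix $0<\delta\le1/2$ and an integer $r\ge1$. Let $\rho'$ be obtained from $\rho$ by replacing each star, independently with probability $\delta$, with a uniform bit. Choose $d=O(r)$ so that the polynomial
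$$\chi(u)=\Pr[\mathrm{Bin}(d,u)\ge d/5]$$
is at most $2^{-r}$ on $[0,1/10]$ and at least $1-2^{-r}$ on $[1/3,1]$. The absolute values of its coefficients sum to at most $3^d$.

**Lemma 13.** *Let $f$ take values in $[0,1]$, and let $\psi(\rho)=\mathbb E[f(\rho')\mid\rho]$. There is a function $P$ of degree $(r/\lambda\delta)^{O(1)}$ with $\|P-\chi(\psi)\|_8\le2^{-r}$.*

*Proof.* If $\rho_v=*$ and $b$ is a bit, let $\partial_{v,b}G(\rho)$ be the change in $G$ when this star is replaced with $b$. Define
$$\|G\|_{(j)}^2=\max_\rho\sum\big(\partial_{v_1,b_1}\cdots\partial_{v_j,b_j}G(\rho)\big)^2,$$
where the sum is over all sequences of $j$ distinct stars of $\rho$ and all choices of bits.

Put $\xi_{v,b}=(2/\delta)\mathbf 1[\rho'_v=b]-1$. Then
$$\partial_{v_1,b_1}\cdots\partial_{v_j,b_j}\psi(\rho)=\mathbb E\Big[f(\rho')\prod_i\xi_{v_i,b_i}\ \Big|\ \rho\Big].$$
The $\xi_{v,b}$ have mean zero and are independent for different $v$. The Gram matrix of $\xi_{v,0},\xi_{v,1}$ has eigenvalues $2/\delta$ and $2/\delta-2$. Bessel's inequality gives $\|\psi\|_{(j)}^2\le j!\,(2/\delta)^j$. So $\|\psi\|_{(j)}\le K_0^j$ for $j\le2r$, where $K_0=\sqrt{4r/\delta}$.

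The discrete product rule distributes the derivatives between two factors, and evaluates the second factor with the positions used for the first one filled in. Because our norms take a maximum over $\rho$, this gives
$$\|GG'\|_{(j)}\le\sum_i\binom ji\|G\|_{(i)}\|G'\|_{(j-i)}.$$
Hence $\Phi=\chi(\psi)$ satisfies $\|\Phi\|_{(2r)}\le3^d(dK_0)^{2r}$.

Let $E_v$ be the operator that averages over coordinate $v$, and let $R_v$ be the operator that sets it to a star. Since $(I-E_v)R_v=0$, for distinct $v_1,\dots,v_j$ we have
$$\Big\|\prod_i(I-E_{v_i})\Phi\Big\|_2\le\Big\|\prod_i(I-R_{v_i})\Phi\Big\|_2.$$
The function on the right vanishes if one of these coordinates is a star. Otherwise it is a derivative taken at the point where all of them are stars. Comparing the probabilities of the two points gives
$$\sum_{v_1,\dots,v_j\text{ distinct}}\Big\|\prod_i(I-E_{v_i})\Phi\Big\|_2^2\le\lambda^{-j}\|\Phi\|_{(j)}^2. \tag{8}$$

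Generate each coordinate of $\rho$ from a block of $a+1$ uniform bits, and view $\Phi$ as a function on the resulting cube. Let $\Delta$ multiply each Walsh character by its degree. A character that meets $s$ blocks has degree at most $(a+1)s$, and its squared coefficient is counted $s(s-1)\cdots(s-j+1)$ times in (8). For $j=2r$ and $s\ge4r$, this count is at least $(s/2)^{2r}$. It follows that
$$\|\Delta^r\Phi\|_2\le K^r\quad\text{for some }K=(r/\lambda\delta)^{O(1)},\ K\ge1.$$

Put $\tau=2^{-11}/K$ and write
$$\Phi=(I-e^{-\tau\Delta})^r\Phi+e^{-\tau\Delta}\Psi,\qquad\|\Psi\|_\infty\le2^r.$$
The first term has $L_2$-norm at most $(\tau K)^r$ and $L_\infty$-norm at most $2^r$. So its $L_8$-norm is at most $2^{-2r}$.

For the second term we use the heat smoothing theorem of Mendel and Naor [26]; see also [11, Theorem 6]. It gives constants $c_1,C_1>0$ such that, if $0<\tau\le1$ and $g$ has no Walsh coefficients of degree below $j$, then
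$$\|e^{-\tau\Delta}g\|_{8/7}\le C_1\exp(-c_1j\tau^{C_1})\,\|g\|_{8/7}.$$
By duality, $e^{-\tau\Delta}\Psi$ is within $C_1\exp(-c_1j\tau^{C_1})2^r$ in $L_8$ of a polynomial of degree below $j$. This is at most $2^{-r-1}$ for some $j=(r/\lambda\delta)^{O(1)}$. Let $P$ be the conditional expectation of that polynomial given $\rho$. ∎

### 7.3. The induction over gates

Let $L$ be a positive integer, and put
$$\delta=\frac1{2L+12},\quad N=2^{12L/\lambda},\quad r=\frac{30L}\lambda,\quad\gamma=2^{-L},\quad\eta=\frac{Sm}\lambda2^{-\lambda L/100}.$$
If $\rho$ has law $\mu$, then $\rho'$ has law $\mu'=\mu_{\lambda'}$, where $\lambda'=(1-\delta)\lambda\ge\lambda/2$.

Let $Z_0=\{0,1\}^m$. For $t=1,\dots,S$, apply Lemma 12 with rate $\lambda'$ to the function $F_t$ on $Z_{t-1}$. This gives sets $A_t$ and $B_t$, and we put $Z_t=Z_{t-1}\setminus B_t$. Thus $\nu(Z_S)\ge1-O(\eta)$.

Let $\Theta_t$ consist of $\pm\infty$, the threshold in the statement of the theorem, and the $i/N$-quantiles of $F_t(z)$ for $1\le i\le N$. Write $\theta^+$ for the successor of $\theta$ in $\Theta_t$. A *gap* is a set $I=\{z:\theta<F_t(z)<\theta^+\}$, and it has $\nu(I)\le1/N$.

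Two independent completions of $\rho'$ are $(1-\lambda')$-correlated. So the small-set expansion theorem [27, Chapter 9] gives
$$\mathbb E_{\mu'}h_I^2\le\nu(I)^{2/(2-\lambda')}\le\nu(I)N^{-\lambda/4}=\nu(I)2^{-3L}.$$
Let $A$ consist of all the $A_t$, together with all partial strings at which some gap has $h_I>2^{-L-2}$. The gaps of one gate are disjoint, so Markov's inequality gives $\mu'(A)=O(\eta)$.

For $\theta\in\Theta_t$, define $E_{t,\theta}=\{z\in Z_t:F_t(z)\le\theta\}$ and
$$\psi_{t,\theta}(\rho)=\Pr[\rho'\notin A\text{ and }h_{E_{t,\theta}}(\rho')>0\mid\rho],\qquad\psi_A(\rho)=\Pr[\rho'\in A\mid\rho].$$

Suppose that $F_t$ is computed from $F_s$ and $F_{s'}$. Call a triple $(\theta,\theta_1,\theta_2)\in\Theta_t\times\Theta_s\times\Theta_{s'}$ with $\theta_1,\theta_2<\infty$ *admissible* if every $z$ with $F_t(z)\le\theta$ has $F_s(z)<\theta_1^+$ or $F_{s'}(z)<\theta_2^+$.

**Claim 14.** *Let $\psi_A(\rho)\le1/3$.*

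*(a) If $\psi_{t,\theta}(\rho)\le1/3$, then $h_{E_{t,\theta}}(\rho)<2^{-L-6}$.*

*(b) If the triple is admissible and $\psi_{s,\theta_1}(\rho),\psi_{s',\theta_2}(\rho)\le1/3$, then $\psi_{t,\theta}(\rho)\le1/10$.*

*Proof.* (a) Suppose not, and let $z$ be a uniform completion of $\rho$ in $E_{t,\theta}$. Fill each star of $\rho$ with its value in $z$ with probability $\delta$. By Lemma 11(a), the result has relative entropy at most $\delta(L+6)=1/2$ with respect to $\rho'$. It always has a completion in $E_{t,\theta}$. So $\rho'$ has such a completion with probability at least $2^{-1/2}>2/3$, contrary to the assumptions.

(b) The mean of $h_E(\rho')$ is $h_E(\rho)$. By (a) and Markov's inequality, with probability at least $15/16$,
$$h_{E_{s,\theta_1}}(\rho')+h_{E_{s',\theta_2}}(\rho')\le2^{-L-1}.$$
Suppose that this holds and that $\rho'\notin A$. The set $E=\{z\in Z_{t-1}:F_t(z)\le\theta\}$ is covered by $E_{s,\theta_1}$, $E_{s',\theta_2}$ and two gaps, so $h_E(\rho')\le2^{-L}$. Every completion of $\rho'$ in $E$ thus forms a rare pair with $\rho'$, and so lies in $B_t$. Hence no completion lies in $E_{t,\theta}$. ∎

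Let $P_{t,\theta}$ and $P_A$ be the approximations given by Lemma 13. Assume that their degrees are at most $k/8$; we check this at the end. Let $\tilde\mu$ be the law of the erased $k$-wise uniform string. Functions of degree at most $k$ have the same mean under $\tilde\mu$ as under $\mu$. We bound the $\tilde\mu$-probabilities of three kinds of events.

1. *$|P_A|>1/2$.* We have $\mathbb E_\mu\chi(\psi_A)\le10\mu'(A)+2^{-r}$, so $\mathbb EP_A^2=O(\eta)$. The event has probability $O(\eta)$.

2. *$F_t$ is an input, $F_t>\theta$ and $|P_{t,\theta}|>\gamma$.* If $F_t(\rho)>\theta$, then $\psi_{t,\theta}(\rho)=0$ by monotonicity. The function $\mathbf 1[F_t>\theta]P_{t,\theta}^2$ has degree at most $k$ and mean at most $4^{-r}$. The event has probability at most $4^{-r}/\gamma^2$.

3. *For an admissible triple, $|P_A|,|P_{s,\theta_1}|,|P_{s',\theta_2}|\le1/2$ and $|P_{t,\theta}|>\gamma$.* Consider
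$$\Pi=(1-P_A)(1-P_{s,\theta_1})(1-P_{s',\theta_2})P_{t,\theta}.$$
By Claim 14(b), the same product with $\chi(\psi)$ in place of each $P$ is at most $2^{-r}$ everywhere. Hölder's inequality and the $L_8$ bounds give $\|\Pi\|_2=O(2^{-r})$. The function $\Pi^2$ has degree at most $k$, and $|\Pi|\ge\gamma/8$ on the event. So its probability is $O(4^{-r}/\gamma^2)$.

There are $O(SN^3)$ events of the last two kinds. So with $\tilde\mu$-probability $1-O(\eta)$, none of the events occurs. We claim that then, for all $t$ and all $\theta\in\Theta_t$,
$$F_t(\rho)>\theta\ \Longrightarrow\ |P_{t,\theta}(\rho)|\le\gamma. \tag{9}$$
For inputs this is immediate. Otherwise let $\theta_1\in\Theta_s$ and $\theta_2\in\Theta_{s'}$ be the largest thresholds strictly below $F_s(\rho)$ and $F_{s'}(\rho)$. If $F_t(z)\le\theta<F_t(\rho)$, then monotonicity of the gate gives
$$F_s(z)<F_s(\rho)\le\theta_1^+\quad\text{or}\quad F_{s'}(z)<F_{s'}(\rho)\le\theta_2^+.$$
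So the triple is admissible, and (9) follows by induction.

Finally, let $\theta$ be the threshold in the theorem. Put $P=P_{S,\theta}$ and $u=\mathbb E_\mu\chi(\psi_{S,\theta})$. By Claim 14(a) and Markov's inequality for $\psi_A$,
$$\Pr[F(z)\le\theta]\le\mathbb E_\mu h_{E_{S,\theta}}+O(\eta)\le\mu(\psi_{S,\theta}>1/3)+O(\eta)\le u+O(\eta).$$
Under $\tilde\mu$ we have $\mathbb EP\ge u-2^{-r}$ and $\mathbb EP^2\le u+O(2^{-r})$. Take the $\tilde\mu$-mean of the pointwise inequality
$$P\le\gamma+\tfrac12\big(P^2+\mathbf 1[|P|>\gamma]\big).$$
By (9), this gives $u\le\tilde\mu(F\le\theta)+O(\eta)$.

The total error is $O(\eta)$. It is at most $Sm2^{-\ell}$ for a suitable $L=O((\ell+\log(1/\lambda))/\lambda)$. The degrees in Lemma 13 are then $(\ell/\lambda)^{O(1)}$, which is at most $k/8$ if $C_0$ is large enough. ∎
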